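# A HALF-EXPONENTIAL LOWER BOUND FOR THE IUSEM–KALLIO INTERIOR POINT METHOD WITH A FIXED BREGMAN KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The saddle point algorithm of Iusem and Kallio gives a factorization-free interior point method for linear programming for each Bregman function $\sum_j h(z_j)$. We ask how fast it can be made by the choice of the kernel $h$. We fix the parameters, start at the vector of ones, and consider solvable problems with a totally unimodular matrix, whose dimensions and integer data are bounded by $n$. Let $T(n)$ be the worst-case number of iterations needed to come within $2^{-n}$ of the primal-dual optimal set. For every fixed kernel we prove that $T(n)$ is at least half-exponential for infinitely many $n$, so it has no polynomial or quasi-polynomial bound. For the entropy it is at least exponential. The general bound cannot be raised to an exponential one: we construct a kernel for which $T$ has order at most $2/3$ in the scale of fractional iterates of the exponential. If the kernel may depend on $n$, an elementary choice reaches accuracy $\varepsilon$ in $n^{O(1)}\log(1/\varepsilon)$ iterations.

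Keywords: Linear programming, interior point methods, Bregman distances, total unimodularity, lower bounds.

AMS Classification numbers: 90C05, 90C51, 90C60.

## 1. Introduction

Consider the linear programming problem

$$\min c^tx\quad\text{s.t.}\quad Ax\ge b,\ x\ge0. \tag{1}$$

For a primal-dual pair $z=(x,y)$ let $d(z)=(c-A^ty,\,Ax-b)$. Then $d(z)=d(0)+Mz$ with $M$ skew-symmetric, and the set of optimal pairs is $S=\{z\ge0: d(z)\ge0,\ \langle z,d(z)\rangle=0\}$.

Iusem and Kallio [**7**] proposed an interior point method for convex-concave saddle point problems. Take a Bregman function $g(z)=\sum_jh(z_j)$ on the orthant, with Bregman distance $D$. Put $\psi=(h')^{-1}$ and $\theta^k=h'(z^k)$, where scalar functions act on vectors componentwise. On the Lagrangian of (1) their method is

$$w^k=\psi\big(\theta^k-\Lambda d(z^k)\big), \tag{2}$$

$$\theta^{k+1}=\theta^k-\tau_kd(w^k),\qquad z^{k+1}=\psi(\theta^{k+1}). \tag{3}$$

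Here $\Lambda$ is diagonal, with entries $\lambda>0$ for the primal variables and $\mu>0$ for the dual ones. Given $0<\gamma\le\beta<1$, the stepsize $\tau_k>0$ must satisfy

$$\gamma\tau_k\sigma_k\le\tau_k\sigma_k-D(z^k,z^{k+1})\le\beta\tau_k\sigma_k,\qquad\sigma_k=\langle d(z^k),z^k-w^k\rangle. \tag{4}$$

By [**7**, Theorem 2], $\{z^k\}$ converges to a point of $S$ whenever $S\ne\emptyset$, for every $h$. No iteration bound is given there. We study what the best $h$ can achieve.

In order to exclude ill-conditioned data as a cause of slowness, we use a very favorable class of problems. For $n\ge2$, let $\mathcal L_n$ consist of the problems (1) such that $S\neq\emptyset$, $A$ is totally unimodular with at most $n$ rows and columns in total, and the entries of $b,c$ are integers in $[-n,n]$. For data of this kind Hinder [**5**] proved that a Euclidean method, the restarted primal-dual hybrid gradient method, needs only $n^{O(1)}\log(1/\varepsilon)$ iterations.

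Fix $h,\lambda,\mu,\beta,\gamma$, the starting point $z^0=(1,\dots,1)$, and any rule for selecting $\tau_k$ subject to (4). Define

$$T(n)=\max_{\mathcal L_n}\ \min\{k:\operatorname{dist}(z^k,S)\le2^{-n}\}.$$

We measure growth by the *order* defined in Section 2. Polynomials and quasi-polynomials have order $0$, the functions $\exp(n^\delta)$ with $\delta>0$ have order $1$, and order $1/2$ corresponds to a function whose composition with itself is exponential. We prove the following.

a) For every $h$, the order of $T$ is at least $1/2$. For the entropy, which is the kernel implemented in [**7**], $T(n)\ge2^{\Omega(n)}$. The hard problems have all data in $\{0,\pm1,\pm2\}$.

b) For some $h$, the order of $T$ is at most $2/3$.

c) There are kernels $h_n$, with elementary $\psi$, for which $n^{O(1)}\log(1/\varepsilon)$ iterations give accuracy $\varepsilon$ on $\mathcal L_n$.

The lower bound comes from two conflicting demands on $\psi$. If $\psi(-s)$ tends to zero slowly, then variables which must vanish do so slowly. If it tends to zero quickly, then a small problem can drive two variables so close to the boundary that each is almost unable to move the other.

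The first effect is known. Azizian, Iutzeler, Malick and Mertikopoulos [**2**] determine how the asymptotic rate of Bregman methods at boundary solutions depends on the kernel. Wei, Lee, Zhang and Luo [**11**] prove linear convergence of an entropic method on matrix games with a unique equilibrium, with problem-dependent constants; see also [**12**].

The closest lower bounds known to us are those of Cai et al. [**3**], followed by Lazarsfeld et al. [**8**]. The paper [**3**] covers several kernels and attributes slow convergence to the memory kept in the variables $\theta^k$, which we exploit too. Its games contain a small parameter, and the delay grows as that parameter vanishes. Here the delay is superpolynomial although the matrix is totally unimodular and the data are bounded integers. For path-following methods, Allamigeon, Gaubert and Vandame [**1**] give a lower bound valid for all self-concordant barriers; it concerns strong polynomiality and uses very large coefficients. We know of no earlier result of the form (a), (b) or (c).

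Section 2 contains preliminaries. We prove (a) in Section 3 and a general upper bound in Section 4. Statements (b) and (c) are derived in Section 5.

## 2. Kernels and orders of growth

A *kernel* is a Bregman function $h$ with zone $\mathbf R_+$, in the sense of conditions B1–B5 of [**7**]. In particular, $h$ is continuous on $[0,\infty)$, $h'$ maps $(0,\infty)$ onto $\mathbf R$, and $h''$ has a positive lower bound on each bounded subset of $(0,\infty)$.

Adding an affine function to $h$ does not change the method, so we assume $h(0)=0$ and $h'(1)=0$. Then $\theta^0=0$ and $\psi(0)=1$. The function $\psi$ is positive and increasing, and it is Lipschitz continuous on $(-\infty,0]$. The conjugate of $h$ is the finite function $\Psi(\theta)=\int_{-\infty}^\theta\psi$, and for $u\ge0$ and $z=\psi(\theta)$,

$$D(u,z)=\sum_j\big[h(u_j)+\Psi(\theta_j)-u_j\theta_j\big], \tag{5}$$

with nonnegative terms. We write

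$$t_k=\sum_{i<k}\tau_i,\qquad\kappa=\max\{1,\lambda,\mu\}/\gamma.$$

If $\sigma_k=0$, then $d(z^k)=0$ and $z^k\in S$. In that case we continue the sequence as a constant one, with stepsizes $\kappa$.

**Proposition 1.** *For all $k$ we have $\tau_k\le\kappa$, and for all $u\ge0$,*

$$D(u,z^{k+1})\le D(u,z^k)-\gamma\tau_k\sigma_k-\tau_k\langle d(u),w^k-u\rangle. \tag{6}$$

**Proof:** As in [**7**], (3) gives

$$D(u,z^{k+1})=D(u,z^k)+D(z^k,z^{k+1})-\tau_k\langle d(w^k),z^k-u\rangle.$$

By skew-symmetry, $\langle d(w^k),z^k-w^k\rangle=\sigma_k$ and $\langle d(w^k),w^k-u\rangle=\langle d(u),w^k-u\rangle$. Hence (6) follows from (4). Taking $u=w^k$ yields

$$\gamma\tau_k\sigma_k\le D(w^k,z^k)\le\langle\Lambda d(z^k),z^k-w^k\rangle\le\max\{\lambda,\mu\}\sigma_k,$$

because every product $d_j(z^k)(z^k_j-w^k_j)$ is nonnegative. □

For $u\in S$ the last inner product in (6) equals $\langle d(u),w^k\rangle\ge0$, so $D(u,z^k)$ is nonincreasing.

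Next we define the scale of growth. Scales of this kind appear in circuit complexity, where half-exponential bounds also arise from composing a bound with itself [**9**]. Put $\operatorname{lev}x=\log x$ for $1\le x\le e$, and $\operatorname{lev}x=1+\operatorname{lev}(\log x)$ for $x\ge e$. This is an increasing, 1-Lipschitz bijection of $[1,\infty)$ onto $[0,\infty)$. For $a\ge0$ let $\exp_a(x)=\operatorname{lev}^{-1}(a+\operatorname{lev}x)$, so that $\exp_1=\exp$ and $\exp_a\circ\exp_{a'}=\exp_{a+a'}$. The *order* of $T$ is

$$\limsup_{n\to\infty}\,[\operatorname{lev}T(n)-\operatorname{lev}n].$$

For large $x$ we have $\operatorname{lev}x=3+\operatorname{lev}(\log\log\log x)$. The Lipschitz property therefore gives, for fixed $C,C'>0$,

$$\operatorname{lev}(C'x^C)=\operatorname{lev}x+o(1)\qquad(x\to\infty). \tag{7}$$

## 3. A lower bound for every kernel

In this section constants depend only on $h$ and $\kappa$. Note that $T$ is nondecreasing.

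Consider first the problem $\min x$ s.t. $0\cdot x\ge-1$, $x\ge0$. Its primal solution is $0$, while $x^k=\psi(-t_k)\ge\psi(-\kappa k)$. Consequently

$$\psi(-\kappa T(n))\le2^{-n}, \tag{8}$$

and in particular $T(n)\to\infty$.

The second problem has nonnegative scalar variables $x,u_1,\dots,u_p$:

$$\min\ 2\sum_{i=1}^pu_i\quad\text{s.t.}\quad x+\sum_{i=1}^pu_i\ge0,\qquad-x\ge-2\ \ (r\text{ copies}). \tag{9}$$

The bipartite graph of the nonzero entries of its matrix is a tree. The expansion of any minor thus has at most one nonzero term, and (9) belongs to $\mathcal L_{p+r+2}$.

Let $y$ be the multiplier of the first constraint and $v_1,\dots,v_r$ the other multipliers. The optimal value is $0$, the dual objective is $-2\sum v_i$, and dual feasibility requires $y\le\sum v_i$. Hence $y=0$ on $S$, and $\operatorname{dist}(z^k,S)\ge y^k$.

All the $u_i$ remain equal during the iteration, and so do all the $v_i$. Denote by $X_k,U_k,Y_k,V_k$ the components of $\sum_{i<k}\tau_iw^i$ corresponding to $x$, one $u_i$, $y$ and one $v_i$. We have

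$$d_x=rv-y,\qquad d_u=2-y,\qquad d_y=x+pu,\qquad d_v=2-x,$$

and therefore

$$\theta^k_x=Y_k-rV_k,\quad\theta^k_u=Y_k-2t_k,\quad\theta^k_y=-X_k-pU_k,\quad\theta^k_v=X_k-2t_k. \tag{10}$$

**Proposition 2.** *There are constants $c_1,c_2\in(0,1)$ and a positive integer $C_1$ with the following property. Let $p$ be large, $r=C_1p$ and $\delta=\psi(-c_1p)$. For each run of the method on (9) there is $\eta\in[\psi(-C_1p),\delta]$ such that*

*i) $\{y^k\}$ is decreasing, and $Y_k\le1+\kappa+\kappa\sum_{i<k}\min\{y^i,\delta\}$;*

*ii) if $Y_k\le1+3\kappa$ and $k\le c_2/\eta$, then $y^k\ge\eta^2$.*

**Proof:** Since $d_y>0$ at positive points, $\{y^k\}$ decreases and $w^k_y\le y^k\le1$. Thus $Y_k\le t_k$. From (2) and (10),

$$\psi(-2t_k-2\kappa)\le w^k_u\le\psi(-t_k),\qquad w^k_v\ge\psi(-2t_k-2\kappa), \tag{11}$$

$$w^k_x\le\psi(Y_k-rV_k+\kappa). \tag{12}$$

As $\tau_k\le\kappa$, (11) gives $U_\infty:=\lim U_k\le\kappa+\Psi(0)$.

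Let $m$ be the first index with $t_m\ge1$. It exists, for otherwise $\theta_y^k$ would be bounded by (10)–(12), whereas $y^k\to0$. Put $c_1=\psi(-2-2\kappa)$. Since $t_m\le1+\kappa$, (11) and (12) yield

$$U_m,V_m\ge c_1,\qquad Y_m\le1+\kappa,\qquad X_m\le(1+\kappa)\psi(1+\kappa).$$

Hence $y^k\le\delta$ for $k\ge m$, which proves (i).

Let $\zeta=X_m+pU_\infty$ and $\eta=\psi(-\zeta)$. Then $\zeta\ge c_1p$, and $\zeta/p$ is bounded by a constant which does not depend on $r$. We can therefore fix $C_1$ so that $c_1C_1p\ge\zeta+2+4\kappa$. In particular $\eta$ lies in the stated interval.

Let $k$ be as in (ii). By (12), $w^i_x\le\psi(-\zeta-1)$ for $m\le i<k$. Let $\ell\ge1$ be a Lipschitz constant of $\psi$ on $(-\infty,0]$, and set $c_2=1/(2\ell\kappa)$. From (10),

$$\theta^k_y\ge-\zeta-\kappa k\,\psi(-\zeta-1)\ge-\zeta-\frac{\psi(-\zeta-1)}{2\ell\eta}.$$

The last fraction is at most $1$. So if $\psi(-\zeta-1)\ge\eta^2$, then $y^k\ge\eta^2$. Otherwise the fraction is at most $\eta/(2\ell)$, and then $y^k\ge\eta/2\ge\eta^2$, because $\eta\le\delta\le1/2$ for large $p$. □

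**Theorem 1.** *For every kernel $h$, all fixed parameters $\lambda,\mu,\beta,\gamma$ and every stepsize rule satisfying (4), at least one of the following holds:*

*i) $T(n)>2^{n/4}$ for infinitely many $n$;*

*ii) there is a positive integer $C$ such that $T(C\,T(n))\ge2^n/C$ for all large $n$.*

*In either case the order of $T$ is at least $1/2$.*

**Proof:** Assume that (i) fails. Take $p$ large and $n_0=(C_1+1)p+2$. We claim that

$$T(n_0)\,\psi(-c_1p)>c_2. \tag{13}$$

Suppose instead that $T(n_0)\delta\le c_2$. Problem (9) belongs to $\mathcal L_n$ for all $n\ge n_0$, and $\{y^k\}$ decreases. Thus $y^k\le2^{-n}$ whenever $n\ge n_0$ and $k\ge T(n)$. It follows that

$$\sum_i\min\{y^i,\delta\}\le T(n_0)\delta+\sum_{n\ge n_0}T(n+1)2^{-n}\le2,$$

since $T(n+1)\le2^{(n+1)/4}$ and $n_0$ is large. By Proposition 2(i), $Y_k\le1+3\kappa$ for all $k$.

Let $n$ be the least integer with $n\ge n_0$ and $2^{-n}<\eta^2$. Proposition 2(ii) gives $T(n)>c_2/\eta$. If $n=n_0$, this contradicts $T(n_0)\delta\le c_2$. If $n>n_0$, then $\eta^2\le2^{-(n-1)}$, so $T(n)>c_22^{(n-1)/2}>2^{n/4}$, which is again a contradiction. This proves (13).

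Now take $p=\lceil\kappa T(n)/c_1\rceil$ with $n$ large. By (8), $\psi(-c_1p)\le2^{-n}$. Also $n_0$ is at most a constant multiple of $T(n)$. Hence (13) implies (ii).

Finally, suppose that $\operatorname{lev}T(n)\le\operatorname{lev}n+a$ for all large $n$, with $a<1/2$. By (7), both $2^{n/4}$ and $2^n/C$ have level $\operatorname{lev}n+1+o(1)$, while $\operatorname{lev}T(CT(n))\le\operatorname{lev}n+2a+o(1)$. Then neither (i) nor (ii) can hold. □

For the two kernels on the orthant listed in [**7**] we get more.

**Corollary 1.** *If $h$ is, up to an affine term, $z\log z$, or $z^a-z^{a'}$ with $0<a'<1<a$, then $T(n)\ge2^{c_3n}$ for some $c_3>0$ and all large $n$.*

**Proof:** In the second case $\psi(-s)$ is asymptotic to a multiple of $s^{-1/(1-a')}$, and (8) suffices. In the first case $\psi=\exp$. For $k\le c_2e^{c_1p}$, Proposition 2 gives first $Y_k\le1+2\kappa$ and then $y^k\ge e^{-2C_1p}$. Hence $T(3C_1p+2)>c_2e^{c_1p}$ for all large $p$. □

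The proofs in this section use only (2), (3), convergence to $S$, and the fact that $\lambda,\mu,\tau_k\le\kappa$. They apply equally to convergent runs of the mirror-prox method [**10**] with uniformly bounded stepsizes.

## 4. An upper bound for regular kernels

Let $\rho\ge1$. We call a kernel *$\rho$-regular* if the following conditions hold:

R1. $\psi'(\theta)\le\psi'(\theta+s)\le\min\{\rho,e^{\rho s}\psi'(\theta)\}$ for all $\theta\in\mathbf R$ and $s\ge0$.

R2. $\Psi(-s)\le(\rho+s/2)\psi(-s)$ for all $s\ge0$.

Throughout this section $h$ is $\rho$-regular and the problem belongs to $\mathcal L_n$. We record some consequences of R1 and R2.

Since $h''\ge1/\rho$, we have $\|u-z\|^2\le2\rho D(u,z)$. Since $\psi$ is convex, $\psi'(-s)\le1/s$ for $s>0$, and $1/(2\psi'(0))\le\Psi(0)\le\rho$. It follows that $h'(z)\le2\rho z$ and $-\rho\le h(z)\le\rho z^2$. For $\theta\ge0$ we have $\Psi(\theta)\le(\rho+\theta)\psi(\theta)$. Together with R2 this gives

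$$2\Psi(\theta)\le\big(2\rho+3\max\{\theta,0\}-\theta\big)\psi(\theta)\qquad(\theta\in\mathbf R). \tag{14}$$

The letters $P$ and $G$ stand for quantities of the form

$$P=n^C,\qquad G=\big(n/\psi'(-n^C)\big)^C,$$

where $C\ge1$ depends only on $\rho,\lambda,\mu,\beta,\gamma$ and may change from one occurrence to the next. Both increase with $C$, and $P\le G$ for the same $C$.

By the Goldman–Tucker theorem [**4**], some $z\in S$ satisfies $z+d(z)>0$. Let $B$ be its support and $N$ the complement of $B$. By complementary slackness,

$$S=\{z\in H:z\ge0,\ d(z)\ge0\},\qquad H=\{z:z_N=0,\ d_B(z)=0\}.$$

Let $\Pi$ be the orthogonal projection onto the affine set $H$.

**Proposition 3.**

*i) There is $z^\circ\in S$ with $\|z^\circ\|\le P$, $z^\circ_j\ge1/n$ for $j\in B$, and $d_j(z^\circ)\ge1/n$ for $j\in N$.*

*ii) $\|z-\Pi z\|\le P(\|z_N\|+\|d_B(z)\|)$ for all $z$.*

**Proof:** The constraint matrices of $S$ and $H$ are totally unimodular. By Cramer's rule, the vertices of $S$ are integral with entries at most $n^2$, and its extreme rays are generated by 0–1 vectors. Each of the functions $z_j$ ($j\in B$) and $d_j$ ($j\in N$) is nonnegative on $S$ and positive somewhere on $S$. It is therefore at least $1$ at a vertex, or at the sum of a vertex and such a generator. The average of these points, one for each $j$, proves (i).

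For (ii), choose a nonsingular submatrix of maximal size in the system defining $H$. Its inverse has entries $0,\pm1$. Correcting the corresponding coordinates of $z$ gives a point of $H$ within the stated distance. □

Write $\omega_k=\sum_{j\in N}w^k_j$ and $R_k=\sum_{i\ge k}\tau_i\omega_i$. The bound on $R_0$ below is a quantitative form of [**7**, (74)].

**Proposition 4.** *For all $k$:*

*i) $R_0$, $D(z^\circ,z^k)$, the norms of $z^k,w^k,d(z^k),d(w^k)$, and all components of $\theta^k$ and $h'(w^k)$ are at most $P$;*

*ii) $\theta^k_j$, $h'(w^k_j)$ and $h'(z_j^\circ)$ are at least $-P$ for $j\in B$;*

*iii) $\|z^k-w^k\|^2+\|d_B(z^k)\|^2\le G\sigma_k$;*

*iv) $\tau_k\ge1/P$.*

**Proof:** We have $D(z^\circ,z^0)\le P$ and $\langle d(z^\circ),w^k-z^\circ\rangle\ge\omega_k/n$. So (6) bounds $R_0$ and $D(z^\circ,z^k)$, and hence $\|z^k\|$. The rest of (i) follows from (2), $\psi'\le\rho$ and $h'(z)\le2\rho z$.

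By (5), $-z^\circ_j\theta^k_j\le P+\rho$. By convexity, $h'(z^\circ_j)\ge h(z^\circ_j)/z_j^\circ\ge-\rho n$ for $j\in B$. With (2), these bounds give (ii).

Omit the index $k$, and recall that $\sigma=\sum_j|d_j(z)|\,|z_j-w_j|$. By R1,

$$e^{-\rho}\psi'(\theta_j)\min\{1,\Lambda_{jj}|d_j(z)|\}\le|z_j-w_j|\le\rho\kappa|d_j(z)|.$$

Since $|d_j(z)|\le P$, we obtain

$$\|z-w\|^2+\sum_j\psi'(\theta_j)d_j(z)^2\le P\sigma.$$

In view of (ii), this proves (iii). It also shows that $\sum_j\psi'(\theta_j)d_j(w)^2\le P\sigma$.

For (iv) we may assume $\sigma>0$ and $\tau\|d(w)\|\le1$. Then (4), Taylor's theorem and R1 give

$$(1-\beta)\tau\sigma\le D(z^k,z^{k+1})=\sum_j\big[\Psi(\theta_j-\tau d_j(w))-\Psi(\theta_j)+\tau d_j(w)\psi(\theta_j)\big]\le P\tau^2\sigma.\qquad\square$$

The main difficulty is that $d_j$, for $j\in N$, may vanish on a part of $S$. We must show that the limit of $\{z^k\}$ keeps away from that part.

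For this we need a rate which is within logarithmic factors of $1/t_k$. We obtain it by comparing $z^k$ with a projected running average and weighting the distance by $t_k^2$. The idea is borrowed from the virial estimates for systems of repelling particles (see, e.g., [**6**]).

**Proposition 5.** *The limit $z^*\in S$ of $\{z^k\}$ satisfies, for all $k$,*

$$\|z^k-z^*\|\le G\,\frac{\log(t_k+2)}{t_k+2}.$$

**Proof:** For $k\geq 1$ let $\bar w^k=t_k^{-1}\sum_{i<k}\tau_iw^i$ and $a^k=\Pi\bar w^k$. By (3), $\theta^k=-t_kd(\bar w^k)$. Proposition 4 thus bounds $\|d_B(\bar w^k)\|$ and $\|\bar w^k_N\|$ by $P/t_k$, and Proposition 3(ii) gives

$$\|a^k-\bar w^k\|\le P/t_k,\qquad t_kd_j(a^k)\ge-\theta^k_j-P\quad\text{for all }j. \tag{15}$$

We consider only indices for which $t_k$ exceeds a threshold of the form $G$. The threshold will be raised finitely many times.

Let $-P_0$ be the bound in Proposition 4(ii). Since $\psi(-P_0)-\psi(-P_0-1)\ge\psi'(-P_0-1)$, (15) shows that the $B$-components of $a^k$ lie in $I=[\psi(-P_0-1),P]$. So do those of $z^k$ and $z^\circ$. In particular $a^k\ge0$. By R1, on $I$ the function $h''$ is bounded by $G$ and is $G$-Lipschitz.

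Let $D_B$ be the part of (5) with $j\in B$, and define

$$E_k=D(a^k,z^k)=\Delta_k+\Phi_k,\qquad\Delta_k=D_B(a^k,z^k),\qquad\Phi_k=\sum_{j\in N}\Psi(\theta_j^k).$$

Note that $E_k\le G$.

*Step 1: A recursion for $E_k$.* Put $\alpha=\tau_k/t_{k+1}$. Then $a^{k+1}-a^k=\alpha(\Pi w^k-a^k)$. Write $(\Pi w^k-a^k)_B=(z^k-a^k)_B+f$. By Propositions 3(ii) and 4(iii), $\|f\|\le G(\sqrt{\sigma_k}+\omega_k)$.

We expand $D_B(\cdot,z^k)$ at $a^k$ and use the identity

$$\langle h'(a^k_B)-\theta^k_B,\,a^k_B-z^k_B\rangle=\Delta_k+D_B(z^k,a^k).$$

The result is

$$D_B(a^{k+1},z^k)\le\Delta_k-\alpha\big[\Delta_k+D_B(z^k,a^k)\big]+\alpha G\sqrt{\Delta_k}\,\|f\|+\alpha^2G(\Delta_k+\|f\|^2).$$

Since $h''$ is $G$-Lipschitz on $I$, $|D_B(z^k,a^k)-\Delta_k|\le G\Delta_k^{3/2}$. So the bracket is at least $\nu_k\Delta_k$, where

$$\nu_k=\max\{1,\,2-G\sqrt{E_k}\}.$$

Moreover $\alpha\le\tau_k/t_k$, and by the arithmetic-geometric mean inequality

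$$\alpha G\sqrt{\Delta_k\sigma_k}\le\tfrac\gamma4\tau_k\sigma_k+\alpha G^2\Delta_k/(\gamma t_k).$$

Above a suitable threshold, $\alpha^2G\sigma_k\le\frac\gamma4\tau_k\sigma_k$. Using also $\Delta_k\le G$ and $\omega_k\le P$, we get

$$D_B(a^{k+1},z^k)\le\big(1-\alpha\nu_k+\alpha G/t_k\big)\Delta_k+\tfrac\gamma2\tau_k\sigma_k+\alpha G\omega_k. \tag{16}$$

Next take $j\in N$ and put $\vartheta=h'(w^k_j)=\theta_j^k-\Lambda_{jj}d_j(z^k)$. By convexity of $\Psi$,

$$\Psi(\theta^k_j)\le\Psi(\vartheta)+\Lambda_{jj}d_j(z^k)z_j^k\le\Psi(\vartheta)+\kappa\,d_j(z^k)(z^k_j-w^k_j)+Pw^k_j.$$

From (14), (15), $\vartheta\le P$ and $|\vartheta-\theta_j^{k+1}|\le P$, we have

$$2\Psi(\vartheta)\le\big(t_{k+1}d_j(a^{k+1})+P\big)w^k_j.$$

We sum over $j\in N$ and multiply by $\alpha$. Since $a^{k+1}\in H$, this gives

$$2\alpha\Phi_k\le\tau_k\langle d(a^{k+1}),w^k-a^{k+1}\rangle+2\kappa\alpha\sigma_k+\alpha P\omega_k. \tag{17}$$

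Above a suitable threshold, $2\kappa\alpha\le\gamma\tau_k/2$. Apply (6) with $u=a^{k+1}$, and insert (16) and (17). As $\nu_k\le2$, we conclude that

$$E_{k+1}\le\big(1-\alpha\nu_k+\alpha G/t_k\big)E_k+\alpha G\omega_k. \tag{18}$$

*Step 2: A bound on the remaining motion.* We claim that

$$R_k+\|z^k-z^*\|\le G\big(\sqrt{E_k}+1/t_k\big). \tag{19}$$

By (15) and Proposition 4(i), $d_j(a^k)\ge-P_1/t_k$ for all $j$, with some $P_1$ of the form $P$. Put $\chi=\sqrt{E_k}+2nP_1/t_k$. If $\chi>1$, then (19) follows from Proposition 4(i).

Otherwise let $u=(1-\chi)a^k+\chi z^\circ$. Then $u\in H$, $u\ge0$, and $d_j(u)\ge\chi/(2n)$ for $j\in N$. Hence $u\in S$. Also

$$D(u,z^k)\le G\|u_B-z^k_B\|^2+\Phi_k\le G\chi^2.$$

Summing (6) from $k$ onwards gives $\chi R_k/(2n)\le G\chi^2$, and $\|z^i-u\|\le G\chi$ for all $i\ge k$. This proves (19).

*Step 3: Solution of the recursion.* Since $1-\alpha=t_k/t_{k+1}$ and $\nu_k\ge1$, (18) implies

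$$t_{k+1}E_{k+1}\le(1+G\tau_kt_k^{-2})\,t_kE_k+G\tau_k\omega_k.$$

Above a suitable threshold the product of all the factors $1+G\tau_kt_k^{-2}$ is at most $2$. As $R_0\le P$, we get $t_kE_k\le G$. Therefore $\nu_k\ge2-Gt_k^{-1/2}$.

Put $Q_k=t_k^2E_k$. Using (18) again, now with $1-2\alpha\le(t_k/t_{k+1})^2$, we find

$$Q_{k+1}\le(1+G\tau_kt_k^{-3/2})Q_k+Gt_k\tau_k\omega_k.$$

Raise the threshold so that the product of these factors is also at most $2$, and let $k_0$ be the first index above it. Then

$$Q_k\le G+G\sum_{k_0\le i<k}t_i\tau_i\omega_i.$$

Group the indices according to the interval $[2^l,2^{l+1})$ which contains $t_i$. By (19), a group with first index $i$ contributes at most $2t_iR_i\le G(1+\sqrt{Q_i})$ to the sum. There are at most $1+\log_2t_k$ groups.

So $\bar Q_k=\max_{k_0\le i\le k}Q_i$ satisfies $\bar Q_k\le G(1+\bar Q_k^{1/2})\log t_k$, whence $\bar Q_k^{1/2}\le G\log t_k$. For $k\ge k_0$ the assertion now follows from (19). For $k<k_0$ it follows from $t_k\le G$ and $\|z^k-z^*\|\le P$. □

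**Theorem 2.** *There is $C$, depending only on $\rho,\lambda,\mu,\beta,\gamma$, with the following property. Let $h$ be $\rho$-regular, $n\ge2$, $0<\varepsilon\le1/2$ and $\Gamma=(n/\psi'(-n^C))^C$. Suppose that $\Theta,s\ge1$ satisfy*

$$\Theta\,\psi(-\Gamma\log^2\Theta)\ge\Gamma,\qquad\Psi(-s)\le(\varepsilon/\Theta)^2. \tag{20}$$

*Then every run of (2)–(4) from the vector of ones, on a problem of $\mathcal L_n$, satisfies*

$$\|z^k-z^*\|\le\varepsilon\quad\text{for all }k\ge\Theta^C\big(s+\log(1/\varepsilon)\big),$$

*where $z^*\in S$ is its limit.*

**Proof:** We take $C$ so large that $\Gamma$ exceeds any required constant multiple of the finitely many quantities $G$ below, none of which depends on $\Theta$. By (20), $\Theta\ge\Gamma$.

First we bound $d_N(z^*)$ from below. As $d_B(z^*)=0$, (2) gives $\|w^i_B-z^*_B\|\le P\|z^i-z^*\|$. Proposition 5 and $R_0\le P$ then yield

$$\Big\|\sum_{i<k}\tau_i(w^i-z^*)\Big\|\le G\log^2(t_k+2).$$

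By (2) and (3),

$$\|\theta^k+t_kd(z^*)\|+\|h'(w^k)+t_kd(z^*)\|\le G\log^2(t_k+2). \tag{21}$$

Suppose that $d_j(z^*)\le1/\Theta$ for some $j\in N$. Then (21) gives $w^k_j\ge\psi(-\Gamma\log^2\Theta)$ whenever $t_k\le\Theta$. The corresponding stepsizes add up to at least $\Theta$. So $R_0\ge\Gamma$ by (20), contradicting Proposition 4(i). Hence $d_j(z^*)>1/\Theta$ for all $j\in N$.

By (21), there is now an absolute constant $C'$ such that $\theta^k_j$ and $h'(w^k_j)$ are at most $-t_k/(2\Theta)$ for $j\in N$ and $t_k\ge\Theta^{C'}$. Comparing the sum $R_k$ with an integral, we get

$$\Phi_k\le n\Psi(-s),\qquad R_k\le2n\Theta\Psi(-s)\qquad\text{if }t_k\ge\Theta^{C'}+2\Theta s+\kappa. \tag{22}$$

It remains to treat the components in $B$. Let $\theta^*_B=h'(z^*_B)$ and $v=\Pi z^k-z^*$. Then $v_N=0$, $(Mv)_B=0$ and $\|v\|\le\|z^k_B-z^*_B\|$. By skew-symmetry,

$$\langle v,d(w^i)\rangle=\langle v,M(w^i-z^*)\rangle=-\langle(Mv)_N,w^i_N\rangle.$$

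Summing (3) over $i\ge k$ gives $|\langle v_B,\theta^k_B-\theta^*_B\rangle|\le P\|v\|R_k$. Therefore

$$\rho^{-1}\|z^k_B-z^*_B\|^2\le\langle\theta^k_B-\theta^*_B,\,z^k_B-z^*_B\rangle\le G\|z^k_B-z^*_B\|\big(R_k+\|z^k-\Pi z^k\|\big).$$

We have $\|z^k_N\|^2\le2\rho\Phi_k$, so Propositions 3(ii) and 4(iii) give $\|z^k-\Pi z^k\|^2\le G(\sigma_k+\Phi_k)$. Also $R_k^2\le PR_k$. For $k$ as in (22), it follows that

$$D(z^*,z^k)\le G(\sigma_k+\Phi_k+R_k)\le G_1\big(\sigma_k+\Theta\Psi(-s)\big)\le G_1\sigma_k+\frac{\varepsilon^2}{4\rho},$$

where $G_1$ is of the form $G$. The last step uses (20) and $\Theta\ge\Gamma\ge4\rho G_1$.

By (6) and Proposition 4(iv), $D(z^*,z^{k+1})\le D(z^*,z^k)-\sigma_k/P$. Hence

$$D(z^*,z^{k+1})-\frac{\varepsilon^2}{4\rho}\le\Big(1-\frac1{PG_1}\Big)\Big(D(z^*,z^k)-\frac{\varepsilon^2}{4\rho}\Big).$$

Since $D(z^*,z^k)\le D(z^*,z^0)\le P$, after $G\log(1/\varepsilon)$ further iterations we have $D(z^*,z^k)\le\varepsilon^2/(2\rho)$, and so $\|z^k-z^*\|\le\varepsilon$. Finally $t_k\ge k/P$, so the condition in (22) holds after $P(\Theta^{C'}+2\Theta s+\kappa)$ iterations. Adding the two counts proves the theorem. □

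## 5. Particular choices of the kernel

For $L\ge1$ define

$$\psi_L(\theta)=\frac{e^{\theta/L}}{(1-\theta)^3}\quad(\theta\le0),\qquad\psi_L(\theta)=1+\Big(3+\frac1L\Big)\theta\quad(\theta\ge0). \tag{23}$$

For $\theta\le0$, the derivative $\psi_L'(\theta)=\psi_L(\theta)\,[1/L+3/(1-\theta)]$ is increasing, is at most $4$, and has logarithmic derivative at most $5$. The primitive of $\psi_L$ satisfies, for $s\ge0$,

$$\Psi_L(-s)\le\tfrac12(1+s)\psi_L(-s)\le e^{-s/L}. \tag{24}$$

Thus R1 and R2 hold with $\rho=5$, for every $L$. These conditions are preserved by countable convex combinations.

For any such combination $\psi$, the function $h(z)=\int_0^z\psi^{-1}$ is a kernel. It is finite and continuous because $\Psi(0)<\infty$. Conditions B1–B3 of [**7**] then follow from $h''\ge1/5$, B4 from $zh'(z)\to0$ as $z\to0$, and B5 from $\psi(\mathbf R)=(0,\infty)$.

We shall also use the bounds

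$$\psi_L(-s)\ge e^{-1}(1+s)^{-3},\qquad\psi_L'(-s)\ge(1+s)^{-4}\qquad(0\le s\le L). \tag{25}$$

**Corollary 2.** *There are $C_2,C_3$, depending only on $\lambda,\mu,\beta,\gamma$, with the following property. With $\psi=\psi_L$ and $L=n^{C_2}$, every run from the vector of ones on a problem of $\mathcal L_n$ satisfies $\operatorname{dist}(z^k,S)\le\varepsilon$ for all $\varepsilon\in(0,1/2]$ and $k\ge n^{C_3}\log(1/\varepsilon)$.*

**Proof:** Let $C$ be the constant of Theorem 2 for $\rho=5$. If $L\ge n^C$, then (25) gives $\Gamma\le n^{C'}$, with $C'\ge C$ independent of $L$. Choose $C_2$ so that $\Theta=n^{C_2}$ satisfies

$$\Theta\ge e\,n^{C'}(1+n^{C'}\log^2\Theta)^3\quad\text{for all }n\ge2,$$

and put $L=\Theta$. Then $L\ge n^C$ and $L\ge\Gamma\log^2\Theta$, so (25) gives the first inequality in (20). By (24), the second one holds with $s=2L\log(\Theta/\varepsilon)$. Now apply Theorem 2. □

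**Corollary 3.** *There is a single kernel for which $T$ has order at most $2/3$, for all fixed parameters and every stepsize rule satisfying (4). In particular, $T(n)\le\exp(n^\delta)$ for every $\delta>0$ and all large $n$.*

**Proof:** Let $F=\exp_{1/3}$, so that $x\le F(x)\le e^x$. Define

$$\psi=\sum_{i\ge0}\pi_i\,\psi_{2^i},$$

where the weights $\pi_i$ are proportional to $2^{-i}/F(2^i)$ and add up to $1$. The corresponding kernel is 5-regular.

For $s\ge1$, apply (25) to the term with $s\le2^i<2s$. For an absolute constant $K$ this gives

$$\max\{1/\psi(-s),\,1/\psi'(-s)\}\le KF(2s)^6. \tag{26}$$

Splitting the series at $2^i=\sqrt s$ and using (24), we also get, after enlarging $K$,

$$\Psi(-s)\le e^{-\sqrt s}+\sum_{2^i>\sqrt s}\pi_i\le K/F(\sqrt s). \tag{27}$$

Fix $a\in(2/3,1)$, and take $\varepsilon=2^{-n}$ and $\Theta=s=\exp_a(n)$. Then $\log\Theta\le n$. By (26) and (7), $\operatorname{lev}(\Gamma n^2)\le\operatorname{lev}n+1/3+o(1)$. A second application of (26) gives

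$$\operatorname{lev}\big(\Gamma/\psi(-\Gamma n^2)\big)\le\operatorname{lev}n+2/3+o(1).$$

This is less than $\operatorname{lev}\Theta$ for large $n$, so the first inequality in (20) holds.

By (27) and (7), for large $n$,

$$\operatorname{lev}(1/\Psi(-s))\ge\operatorname{lev}n+a+1/3-o(1),\qquad\operatorname{lev}\big((\Theta/\varepsilon)^2\big)=\operatorname{lev}n+1+o(1).$$

Since $a+1/3>1$, the second inequality in (20) holds too. Theorem 2 yields $T(n)\le\Theta^C(\Theta+n)+1$. By (7) the order of $T$ is at most $a$, and $a$ can be taken arbitrarily close to $2/3$. □

By Theorem 1 and Corollary 3, the infimum of the order of $T$ over all fixed kernels lies in $[1/2,2/3]$. We have not determined its value. The gap arises because the first condition in (20) evaluates the tail of $\psi$ at a point which already depends on that tail, whereas problem (9) uses the tail only once.

All our bounds count iterations of (2)–(4) in exact arithmetic. They do not cover presolving, rounding to a vertex, restarts, or the dynamic scaling used in the experiments of [**7**].
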